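# Recovering Initializations from Learning Trajectories of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning transfer (Chijiwa, 2024) moves the increments of one training run onto another initialization. It assumes that two initializations can have nearly the same increments up to a permutation of neurons. We ask how much of the original initialization the increments carry along, and show that for ReLU networks they can carry all of it. The initial weights are recovered by linear algebra from the increments of SGD alone, with no data, queries or checkpoints. For generic runs with sufficiently rich mini-batches, the number of steps needed is exactly the *arboricity* of the network graph. For leaky ReLU networks of constant width $N$ with one output, $N+2$ steps almost surely suffice and $N+1$ do not, at every depth, batch size and learning rate. We also prove a stable version, and show that the arboricity is again the threshold for recovering a pre-trained model from its gradient-flow task vectors. For tanh networks the opposite holds: any increments can be produced from almost any initialization.

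## 1 Introduction

Independently trained neural networks often become similar once their neurons are reordered (Entezari et al., 2022; Ainsworth et al., 2023). Chijiwa (2024) used this to avoid repeated training. His method takes the increments $\theta_1^t-\theta_1^{t-1}$ of a source run, permutes them, and adds them to a new initialization $\theta_2^0$. It is derived from his Assumption (P), which says that actual training from $\theta_2^0$ would have produced nearly the same increments.

This treats the increments as knowledge about a dataset that can be detached from the starting point. Whether they can be detached decides which pairs of initializations satisfy Assumption (P). It also decides whether one can share a trajectory while keeping the model private. We therefore study the following problem.

**Initialization recovery problem** (informal). *Only the increments $\theta^t-\theta^{t-1}$, $1\le t\le T$, of a training run are observed, and the data are unknown. Do they determine $\theta^0$? If so, how large must $T$ be?*

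Our starting point is the known orthogonality between gradients and the rescaling symmetries of a ReLU network. When the gradient is observed and the parameter is not, this is a *linear equation for the parameter*, one for each neuron and step. The difficulty is to decide when these equations have full rank. Their coefficients come from training, so they are constrained and depend on one another.

Our contributions are the following.

1. We identify the arboricity of the network as the exact threshold for $T$. Below it, no method can recover $\theta^0$ (Section 3.2).
2. We give an algorithm that works at any batch size and learning rate, with the optimal number of steps for two-layer networks and for constant-width networks with one output (Section 3.3).
3. We prove that, under gradient noise, an approximate Assumption (P) forces the two initializations to be close up to permutation (Section 3.4).
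4. We obtain the same threshold for task vectors, and show that recovery is impossible for tanh networks (Section 4).

The proofs are in Appendices A–D, and related work is discussed in Appendix E.

## 2 Background

### 2.1 Neural networks

Fix $L\ge2$, widths $d_0,\dots,d_L$, and $\sigma(z)=\max(z,\alpha z)$ with $0\le\alpha<1$. This is ReLU for $\alpha=0$ and leaky ReLU otherwise. The network is

$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\quad h_l=\sigma(z_l)\quad(1\le l<L),\qquad f(x;\theta)=W_Lh_{L-1}.$$

We omit the output bias, because shifting it together with the labels changes no increment. Let $P$ be the number of parameters and $H$ the number of hidden neurons. We write $\hat h_l=(h_l,1)$ and use $\odot$ for the entrywise product. For a hidden neuron $i$, we write $z_i$ and $h_i$ for its pre-activation and output, $\mathrm{in}(i)$ for its incoming weights and bias, and $\mathrm{out}(i)$ for its outgoing weights.

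The *gate* $g_i$ of neuron $i$ is $1$ if $z_i>0$ and $\alpha$ otherwise, so $h_i=g_iz_i$. With the gates frozen, $f$ is a polynomial in $(x,\theta)$. Let $J(x;\theta)$ be the Jacobian in $\theta$ of this polynomial at the actual gates, as computed by backpropagation. For a finite list $X$ of inputs, $J(X;\theta)$ stacks these matrices.

SGD on the squared loss, with mini-batches $B_t$ and step sizes $\eta_t>0$, has increments

$$u^t:=\theta^t-\theta^{t-1}=\sum_{(x,y)\in B_t}J(x;\theta^{t-1})^\top r_{x,y},\qquad r_{x,y}:=\frac{\eta_t}{|B_t|}\big(y-f(x;\theta^{t-1})\big).\tag{1}$$

Put $D^t=u^1+\dots+u^t$, with $D^0=0$. "Almost every" refers to Lebesgue measure.

### 2.2 Permutation symmetry and learning transfer

A permutation $\pi$ of the neurons within each hidden layer acts linearly on $\theta$. It preserves $f$ and maps SGD runs to SGD runs. For two runs $\theta_1$ and $\theta_2$, the assumption of Chijiwa (2024) is as follows.

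**Assumption (P).** For some $\pi$, the increments satisfy $u_2^t\approx\pi u_1^t$ for all $t\le T$.

The *transferred trajectory* is $\theta_2^0+\pi(\theta_1^t-\theta_1^0)$.

### 2.3 Rescaling symmetry and the network graph

The *network graph* is a multigraph with one edge for each parameter. Its vertices are the hidden neurons and one *root*. The root stands for all inputs, all outputs, and the constant that feeds the biases.

Let $A\in\mathbb R^{H\times P}$ be the incidence matrix without the root row. Thus its row $A_i$ is $1$ on $\mathrm{in}(i)$, $-1$ on $\mathrm{out}(i)$ and $0$ elsewhere. A set of columns of $A$ is independent exactly when its edges form a forest. The graph is connected, so $\mathcal C:=\ker A$ has dimension $P-H$. Every edge lies on a directed cycle through the root, and summing such cycles shows that $\mathcal C$ contains a strictly positive vector.

Multiplying $\mathrm{in}(i)$ by a constant and dividing $\mathrm{out}(i)$ by it preserves the frozen network. Differentiating gives the well-known identity (Du et al., 2018; Kunin et al., 2021)

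$$J(x;\theta)\,(A_i\odot\theta)=0.\tag{2}$$

We call $\theta$ *regular on $X$* if no entry of $\theta$ is zero, no hidden pre-activation vanishes on $X$, and $\operatorname{rank}J(X;\theta)=P-H$. By (2) this is the largest possible rank. Hence the condition is open, and it implies

$$\operatorname{range}J(X;\theta)^\top=\{u:\theta\odot u\in\mathcal C\}.\tag{3}$$

We call $\theta$ *regular* if it is regular on some $X$. Grillo and Montúfar (2026) proved that every ReLU architecture with input and hidden widths at least two attains this maximal rank. For the architectures of Corollary 3.4, almost every parameter is regular (Lemma B.1).

## 3 Initialization Recovery

### 3.1 Problem formulation

A parameter $\theta'$ is *compatible* with $u^1,\dots,u^T$ if SGD from $\theta'$ produces these increments for some mini-batches, of any sizes, and some step sizes. The increments *determine* $\theta^0$ if no other parameter is compatible with them.

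By (1) and (2), every SGD run satisfies $A(u^t\odot\theta^{t-1})=0$. Substituting $\theta^{t-1}=\theta^0+D^{t-1}$ gives the following lemma, which holds for any differentiable loss.

**Lemma 3.1.** *Every compatible $\theta'$ solves the linear system*

$$A(u^t\odot\theta')=-A(u^t\odot D^{t-1}),\qquad t=1,\dots,T.\tag{4}$$

Let $M(u)$ be the $TH\times P$ matrix of (4), which stacks the blocks $A\operatorname{diag}(u^t)$. If it has rank $P$, the increments determine $\theta^0$. Applied to the source run of a learning transfer, full rank has two consequences.

- If Assumption (P) holds with equality, then $\theta_2^0=\pi\theta_1^0$, even when the two runs use different data.
- Whatever the target initialization is, the transferred trajectory has the increments of the run $\pi\theta_1$. It therefore reveals the source network up to the order of its neurons.

### 3.2 When do the increments determine the initialization?

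Let $\kappa$ be the *arboricity* of the network graph: the least number of forests into which its edges can be partitioned. By Nash-Williams (1964),

$$\kappa=\max_{|S|\ge2}\Big\lceil \frac{e(S)}{|S|-1}\Big\rceil,$$

where $e(S)$ counts the edges inside the vertex set $S$.

**Theorem 3.2.** *The following hold for every architecture.*

*(a) Let $T<\kappa$, and suppose that $\theta^0,\dots,\theta^{T-1}$ are regular. Then a whole line segment through $\theta^0$ is compatible with the increments.*

*(b) Let $T\ge\kappa$, and fix the step sizes and the inputs of all batches. For almost every choice of $\theta^0$ and the labels, if each $\theta^{t-1}$ is regular on the inputs of $B_t$, then $M(u)$ has rank $P$.*

Part (a) constructs actual training runs, so it rules out every recovery method. When each $\theta^{t-1}$ is regular on its own batch, these runs use the original inputs and slightly changed labels. The hypothesis of (b) holds on a nonempty open set whenever one parameter is regular on all the batches: start near it and take labels near its predictions.

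To estimate $\kappa$, assign each parameter to one hidden neuron. Put $E_i=\mathrm{in}(i)\cup\mathrm{out}(i)$ in the last hidden layer and $E_i=\mathrm{in}(i)$ in the other layers. Then

$$\lceil P/H\rceil\le\kappa\le m:=\max_i|E_i|.\tag{5}$$

The lower bound holds because a forest has at most $H$ edges. For the upper bound, a cycle uses two edges of $E_i$ at a highest neuron $i$ on it. So any choice of at most one edge from each $E_i$ is a forest.

The bounds coincide in two cases. Two-layer networks have $\kappa=d_0+d_2+1$, whatever the hidden width. If $d_0=\dots=d_{L-1}=N$ and $d_L=1$, then $P=H(N+1)+N$ and $\kappa=N+2$, whatever the depth.

### 3.3 Algorithm: recovery layer by layer

Theorem 3.2(b) requires large batches. To handle small ones, we use the fact that (4) is block triangular. Let $M_i$ be the $T\times|E_i|$ matrix with entries $A_{ie}u_e^t$, $e\in E_i$. Once the layers above neuron $i$ are known, its equations form a system with matrix $M_i$.

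> **Algorithm 1: Layer-wise recovery**
>
> **Require:** increments $u^1,\dots,u^T$.
>
> 1. For $l=L-1,\dots,1$ and each neuron $i$ in layer $l$:
>    - insert the entries of $\theta^0$ already found into the $T$ equations of (4) at $i$;
>    - solve these equations for the entries in $E_i$.
> 2. Return $\theta^0$.

The algorithm succeeds when every $M_i$ has full column rank, which the observer can check.

A *path* is a choice of one neuron in each hidden layer. It is *open at step $t$* if some example in $B_t$ gives all its neurons nonzero gates. For leaky ReLU, every path is always open. For ReLU some activity condition is unavoidable, since a dead neuron never moves.

**Theorem 3.3.** *Suppose $d_0\ge d_1\ge\dots\ge d_{L-2}$, which is no restriction when $L=2$. Fix any batch sizes and step sizes. For almost every choice of $\theta^0$, the inputs and the labels, if every path is open in at least $m$ steps, then every $M_i$ has full column rank.*

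The theorem includes batch size one and needs no small learning rate. Combining it with Theorem 3.2(a) gives exact thresholds with no regularity hypothesis.

**Corollary 3.4.** *Fix any batch sizes and step sizes. The following hold for almost every initialization and data.*

*(i) Let $L=2$, and suppose that each hidden neuron is active on some example of every batch. The increments determine $\theta^0$ if and only if $T\ge d_0+d_2+1$.*

*(ii) Let $\alpha>0$, $d_0=\dots=d_{L-1}=N$ and $d_L=1$. The increments determine $\theta^0$ if and only if $T\ge N+2$.*

### 3.4 What if Assumption (P) holds only approximately?

Chijiwa's argument for Assumption (P) in two-layer networks matches the gradients by first matching the initial weights. We now prove a converse for arbitrary depth and widths.

Let $\|v\|_*$ be the largest Euclidean norm of $v$ on a set $\mathrm{in}(i)\cup\mathrm{out}(i)$. Let the batches be random, and let $\mathcal F_t$ be the history up to step $t$. Fix $K\ge1$ and $\gamma,p\in(0,1]$. Call time $t$ *good* if $\|\theta^t\|_*\le K$ and

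$$\Pr\big(|\langle q,u^{t+1}_{\mathrm{in}(i)}\rangle|\ge\gamma\ \big|\ \mathcal F_t\big)\ge p\quad\text{for every hidden neuron $i$ and unit vector $q$.}\tag{6}$$

Condition (6) says that the next step can move the incoming weights of each neuron in every direction. Lemma C.1 gives explicit $p$ and $\gamma$ for two-layer networks with Gaussian inputs and label noise.

**Theorem 3.5.** *Let $d_L=1$, let $N$ be the largest hidden width, and let $\delta\in(0,1)$. Suppose*

$$T\ge Cp^{-2}\big(m\log(2KT/\gamma)+\log(2H/\delta)\big),$$

*where $C$ is an absolute constant. With probability at least $1-\delta$, either one of the times $0,\dots,T$ is not good, or the following holds. For every SGD run $\theta_2$ on any data, and every $\pi$ and $\varepsilon$ such that*

$$\|\theta_2^t\|_*\le K,\qquad\|(\theta_2^t-\theta_2^0)-\pi(\theta^t-\theta^0)\|_*\le\varepsilon\qquad(0\le t\le T),$$

*we have*

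$$\|\theta_2^0-\pi\theta^0\|_\infty\le\big(12K^2\sqrt T/\gamma^2\big)^{L-1}N^{(L-2)/2}\,\varepsilon .$$

At fixed depth, the amplification of $\varepsilon$ is polynomial. The theorem needs no genericity of $\theta^0$, so it also applies to pre-trained initializations.

## 4 Linear Trajectories and Other Activations

### 4.1 How many task vectors reveal a pre-trained model?

To save storage, Chijiwa replaces a run by the line between its endpoints. The increments of this linear trajectory contain only the *task vector* $\tau=\theta^{\mathrm{end}}-\theta^0$ (Ilharco et al., 2023).

Suppose that $\theta^0$ is fine-tuned $n$ times by gradient flow on unknown tasks, and only $\tau^1,\dots,\tau^n$ are released. By (2), gradient flow conserves $A(\theta^2)$, where squares are entrywise. Hence $c^k:=(\theta^0+\tau^k)^2-(\theta^0)^2$ lies in $\mathcal C$. Equivalently,

$$2A(\tau^k\odot\theta^0)=-A(\tau^k\odot\tau^k),\qquad k=1,\dots,n.\tag{7}$$

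**Theorem 4.1.** *(a) Let $\theta^0$ be regular. Then every sufficiently small $c^k\in\mathcal C$ arises from some fine-tuning task. If $n<\kappa$ and the task vectors are sufficiently small, a whole segment of initializations through $\theta^0$ produces the same task vectors on suitable tasks.*

*(b) If $n\ge\kappa$, then $\theta^0$ is the only solution of (7) whenever $(\theta^0,c^1,\dots,c^n)$ lies outside a fixed proper algebraic subset of $\mathbb R^P\times\mathcal C^n$.*

### 4.2 What happens without rescaling symmetry?

**Proposition 4.2.** *Replace $\sigma$ by $\tanh$. For every $T$ and all $u^1,\dots,u^T\in\mathbb R^P$, almost every parameter is compatible with $u^1,\dots,u^T$.*

Thus, if the data may change, a tanh trajectory of any length transfers exactly to almost every initialization. A ReLU trajectory as in Theorem 3.2(b) transfers exactly only to permutations of its own initialization.

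## 5 Conclusion

We asked whether the increments of a training run determine where it started. For ReLU networks, rescaling symmetry turns this into a linear problem, and the threshold is the arboricity of the network graph. Exact learning transfer is then possible only between copies of one network, and a shared trajectory discloses its source model.

The results have limits. They concern plain SGD observed at every step, or endpoints of gradient flow, and do not cover weight decay or Adam. The lower bounds treat the data and the batch size as unknown. Only Theorem 3.5 addresses inexact increments, and it says nothing about the loose alignment that may suffice for useful transfer in practice. We report no experiments. The exact threshold for small batches remains open when $\kappa<m$.

## Appendix A: Proof of Theorem 3.2

**Proof of (a).** By Lemma A.1 below, $\ker M(u)\ne0$. Let $\theta^{t-1}$ be regular on $X_t$. Take any $v\in\ker M(u)$ so small that every $\theta^{t-1}+v$ is still regular on $X_t$. Then

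$$A\big((\theta^{t-1}+v)\odot u^t\big)=0.$$

By (3), $u^t=J(X_t;\theta^{t-1}+v)^\top r^t$ for some $r^t$. Give $X_t$ the labels $f(X_t;\theta^{t-1}+v)+|X_t|r^t/\eta_t$. By (1) and induction on $t$, SGD from $\theta^0+v$ on these batches has increments $u^1,\dots,u^T$.

**Proof of (b).** We describe a run by $\theta^0$ and the vectors $c^t=\theta^{t-1}\odot u^t\in\mathcal C$. Conversely, given $(\theta^0,c^1,\dots,c^T)\in\mathbb R^P\times\mathcal C^T$, define

$$u^t=c^t/\theta^{t-1}\ \text{(entrywise)},\qquad\theta^t=\theta^{t-1}+u^t.\tag{8}$$

These are rational functions. No denominator vanishes identically, since $\theta^t=\theta^0$ when all $c^t$ are zero. So $\Delta=\det\big(M(u)^\top M(u)\big)$ is a rational function on $\mathbb R^P\times\mathcal C^T$.

*Claim: $\Delta$ is not identically zero.*

Partition the edges into forests $F_1,\dots,F_T$, some possibly empty. Fix a strictly positive $c\in\mathcal C$. For $0<\epsilon<1$ put

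$$\epsilon_t=\epsilon^{3^{T-t}},\qquad c^t=\epsilon_tc,\qquad\theta^0_e=\epsilon_s\ \text{ for }e\in F_s.$$

All quantities in (8) are positive, so $\theta^t_e$ increases with $t$. Fix $e\in F_s$ and let $\epsilon\to0$.

- For $t<s$ we have $\epsilon_t\le\epsilon_s^3$, so $u^t_e\le c_e\epsilon_t/\epsilon_s\le c_e\epsilon_s^2\to0$.
- It follows that $\theta_e^{s-1}=\epsilon_s(1+o(1))$, so $u_e^s\to c_e$.
- For $t>s$ we have $u_e^t\le c_e\epsilon_t/u_e^s\to0$.

Thus $u^t$ converges to a vector with support exactly $F_t$. By Lemma A.1 the limiting matrix has rank $P$. Hence $\Delta\neq0$ for small $\epsilon$, which proves the claim.

The set $Z$ on which (8) is undefined or $\Delta=0$ is therefore null. Give $\theta^0$ and the labels independent standard Gaussian laws. Whether $\theta^{t-1}$ is regular on the inputs of $B_t$ is decided before the labels of $B_t$ are drawn. When it is regular, (1) and (3) show that $c^t$ is an affine function of those labels *onto* $\mathcal C$. So $c^t$ has a conditional density on $\mathcal C$.

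Consequently, the law of $(\theta^0,c^1,\dots,c^T)$, restricted to the event that all steps are regular, is absolutely continuous. It gives no mass to $Z$. Gaussian and Lebesgue measure have the same null sets, which proves (b). ∎

**Lemma A.1.** *If $T<\kappa$, then $\operatorname{rank}M(u)<P$ for all $u$. If the supports of $u^1,\dots,u^T$ are forests that partition the edges, then $\operatorname{rank}M(u)=P$.*

*Proof.* This is the argument of White and Whiteley (1987) for $k$-frames. Suppose a $P\times P$ minor is nonzero, and take its Laplace expansion along the $T$ blocks of rows. A nonzero term partitions the columns into $T$ sets, of which the $t$-th is independent in $A\operatorname{diag}(u^t)$. Each set is then independent in $A$, so it is a forest. Hence $T\ge\kappa$.

For the second statement, $A(u^t\odot v)=0$ forces $v$ to vanish on the support of $u^t$, because those columns of $A$ are independent. ∎

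## Appendix B: Proofs of Theorem 3.3 and Corollary 3.4

**Proof of Theorem 3.3.** There are finitely many ways to assign gates to all examples of the run. Fix one in which every path is open in at least $m$ steps, and run (1) with these gates frozen.

The change of variables $(\theta^0,x,y)\mapsto(\theta^0,x,r)$ is triangular in time. It is polynomial and has a polynomial inverse. The increments are polynomials in $(\theta^0,x,r)$.

It therefore suffices to find, for each neuron $i$, one value of $(\theta^0,x,r)$ at which $M_i$ has full column rank. Some maximal minor is then a nonzero polynomial, and it vanishes only on a null set. This value may depend on $i$, and it need not produce the frozen gates.

*Choice of the value.* Let $i$ lie in layer $l$, and put $n=d_{l-1}$. For $j\le n$, let $p_j$ be the path through neuron $j$ in layers $1,\dots,l-1$, through $i$, and through neuron $1$ in each higher hidden layer. It exists because $d_0\ge\dots\ge d_{l-1}$.

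Since $|E_i|\le m$, we can greedily select $|E_i|$ examples from distinct steps as follows:

- for each $j\le n$, one example that opens $p_j$, to which we give the input $e_j$;
- $|E_i|-n$ further examples that open $p_1$, to which we give the input $0$.

Set $r=0$ for all other examples. For $k<l$, initialize $W_k=[\,I\ \ 0\,]$ and $b_k=0$. At this initialization the selected examples have $\hat h_{l-1}=(\beta_je_j,1)$ and $\hat h_{l-1}=(0,1)$, respectively. Here $\beta_j\neq0$ is a product of gates along $p_j$.

List these vectors in order of time as $\phi_1,\dots,\phi_{|E_i|}$. They span $\mathbb R^{n+1}$, and

$$\langle\phi_\mu,\phi_\nu\rangle=1\qquad(\mu\ne\nu).\tag{9}$$

Below, the selected residuals are multiples of a small $\epsilon$. All parameters then stay within $O(\epsilon)$ of their initial values. So the $\nu$-th selected example has $\hat h_{l-1}=\phi_\nu+O(\epsilon)$ when it is used.

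*Case $l<L-1$.* Here $|E_i|=n+1$. Put weight $1$ on the edges that lead from $i$ along $p_1$ to the first output, and $0$ on all parameters not yet specified. Take $r=\epsilon e_1$ for the selected examples. The $\nu$-th selected row of $M_i$ is $\epsilon\beta'_\nu\phi_\nu+O(\epsilon^2)$, where $\beta'_\nu\neq0$ is a product of gates. These rows are independent for small $\epsilon\ne0$.

*Case $l=L-1$.* Here $|E_i|=n+1+d_L$. Give $i$ the bias $\epsilon$ and outgoing weights all equal to $1$. Put $0$ on all parameters not yet specified.

For the $\nu$-th selected example take $r=\epsilon e_{k(\nu)}/g$, where $g\neq0$ is its gate at $i$. On the $d_L+1$ examples with input $0$, let $k(\nu)$ take the values $1,1,2,\dots,d_L$. On the others let $k(\nu)=1$.

At the $\nu$-th selected step, the increment on $\mathrm{in}(i)$ is $\epsilon\phi_\nu+O(\epsilon^2)$. By (9), the pre-activation of $i$ at that step is

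$$\epsilon+\epsilon\sum_{\mu<\nu}\langle\phi_\mu,\phi_\nu\rangle+O(\epsilon^2)=\epsilon\nu+O(\epsilon^2).$$

The increment on $\mathrm{out}(i)$ is thus $\epsilon^2\nu e_{k(\nu)}+O(\epsilon^3)$. Divide the incoming columns of $M_i$ by $\epsilon$ and the outgoing columns by $-\epsilon^2$. As $\epsilon\to0$, the selected rows converge to $(\phi_\nu,\ \nu e_{k(\nu)})$.

Suppose $(w,b,a)\in\mathbb R^n\times\mathbb R\times\mathbb R^{d_L}$ is orthogonal to these limits. The two zero inputs with $k(\nu)=1$ give $b+\nu a_1=b+\nu'a_1=0$ with $\nu\ne\nu'$. So $b=a_1=0$. The other zero inputs give $a=0$, and the remaining rows give $w=0$. Hence $M_i$ has full column rank for small $\epsilon\neq0$. ∎

**Proof of Corollary 3.4.** In both cases $\kappa=m$ and every path is open at every step. Sufficiency follows from Theorem 3.3.

For necessity, by Theorem 3.2(a), it is enough to show that every $\theta^t$ is regular for almost every initialization and data. Freeze the gates as above. The Jacobian determinant of $(\theta^0,x,r)\mapsto(\theta^t,x,r)$ is a polynomial that equals $1$ at $r=0$. This map is therefore a local diffeomorphism off a null set, so preimages of null sets are null. Lemma B.1 finishes the proof. ∎

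**Lemma B.1.** *Suppose that $L=2$, or that $\alpha>0$ and $d_0\ge\dots\ge d_{L-2}$. Then almost every $\theta$ is regular.*

*Proof.* Almost every $\theta$ has nonzero entries and the following three properties.

1. The matrices $W_1,\dots,W_{L-2}$ have full row rank. Hence, for $l\le L-1$, the map $x\mapsto h_{l-1}(x)$ is onto. So is each affine map obtained from it by freezing gates.
2. On every segment with rational endpoints, each hidden pre-activation has finitely many zeros, and no two share a zero. To see this, fix the segment and the weights, and choose the biases one at a time, layer by layer. Each bias has finitely many bad values.
3. For all gates and every hidden $i$, the vector $q_i=\partial f/\partial h_i$ of the frozen network is nonzero. Indeed, under our hypotheses it is a nonzero polynomial in $\theta$.

Suppose $J(x;\theta)v=0$ at every $x$ where no hidden pre-activation vanishes. We show that $v$ is a combination of the $H$ vectors $A_i\odot\theta$. The rows of these Jacobians then span a space of dimension $P-H$, and finitely many inputs suffice to span it.

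By property 1, each $z_i$ takes both signs. By property 2, there is a point $x_i$ where $z_i$ vanishes and no other pre-activation does. Near $x_i$, the function $z_i$ is affine and nonconstant, and only the gate of $i$ changes.

The frozen networks on the two sides differ by $(1-\alpha)q_iz_i$. Their derivatives along $v$ are affine in $x$ and vanish on open sets, so they vanish identically. Writing a dot for the derivative along $v$, we obtain

$$\dot q_i\,z_i+q_i\,\dot z_i=0\quad\text{near }x_i.\tag{10}$$

Suppose that $v$ vanishes on $W_k,b_k$ for all $k<l$, and let $i$ lie in layer $l$. Then $\dot z_i=\langle v_{\mathrm{in}(i)},\hat h_{l-1}\rangle$. By (10) and property 3, $\dot z_i=\lambda z_i$ for a constant $\lambda$. Near $x_i$, the vector $h_{l-1}$ covers an open set, so $v_{\mathrm{in}(i)}=\lambda\theta_{\mathrm{in}(i)}$.

By (2), we may subtract $\lambda A_i\odot\theta$ from $v$. This clears $\mathrm{in}(i)$ and otherwise changes only the entries in $W_{l+1}$. By induction on $l$, we may assume that $v$ is supported on $W_L$. For $i$ in the last hidden layer, (10) now reads $v_{\mathrm{out}(i)}z_i=0$. Hence $v=0$. ∎

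## Appendix C: Proof of Theorem 3.5

Put $\lambda=\gamma^2/(3K)$ and $\beta=\gamma/(2K)$. Fix a neuron $i$, and let $R^t$ be the $t$-th row of $M_i$.

**Claim 1.** *Let time $t$ be good, and let $v$ be an $\mathcal F_t$-measurable unit vector. With conditional probability at least $p^2$, either time $t+1$ is not good or*

$$\max\big(|\langle R^{t+1},v\rangle|,|\langle R^{t+2},v\rangle|\big)\ge\gamma\beta.$$

*Proof of Claim 1.* Below the last hidden layer this follows directly from (6). In the last hidden layer, write $\vartheta=(w,a)$ for the restriction of $\theta^t$ to $E_i$, where $a$ is the output weight. Write $v=(v_w,v_a)$ in the same way.

The incoming increment is a multiple of $a$, so (6) forces $a\ne0$. Define $\varphi$ by $(\varphi,0)=v-(v_a/a)\vartheta$. Since $\langle R^{t+1},\vartheta\rangle=0$ by (2),

$$\langle R^{t+1},v\rangle=\langle u^{t+1}_{\mathrm{in}(i)},\varphi\rangle,\qquad\|\varphi\|\ge\operatorname{dist}(v,\mathbb R\vartheta).$$

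If $\operatorname{dist}(v,\mathbb R\vartheta)\ge\beta$, then (6) gives $|\langle R^{t+1},v\rangle|\ge\gamma\beta$ with probability at least $p$.

Otherwise $\operatorname{dist}(\vartheta,\mathbb Rv)=\|\vartheta\|\operatorname{dist}(v,\mathbb R\vartheta)<\gamma/2$. Choose a unit vector $q\perp v_w$, which is possible since $|\mathrm{in}(i)|\ge2$. Then $|\langle q,w\rangle|<\gamma/2$. By (6), with probability at least $p$ the next value $\vartheta'=(w',a')$ satisfies $|\langle q,w'\rangle|\ge\gamma/2$. If time $t+1$ is good, this gives $\operatorname{dist}(v,\mathbb R\vartheta')\ge\beta$, and the previous case applies at time $t+1$. This proves Claim 1.

**Claim 2.** *The probability that times $0,\dots,T$ are all good and $\sigma_{\min}(M_i)<\lambda$ is at most $\delta/H$.*

*Proof of Claim 2.* View the rows as column vectors, and let $V_t=\lambda^2I+\sum_{s\le t}R^s(R^s)^\top$. For even $t\le T-2$, let $Y_t=1$ if any of the following occurs, and $Y_t=0$ otherwise:

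- time $t$ or time $t+1$ is not good;
- the smallest eigenvalue of $V_t$ is at least $2\lambda^2$;
- $\det V_{t+2}\ge2\det V_t$.

Suppose the smallest eigenvalue of $V_t$ is below $2\lambda^2$, and let $v$ be a unit eigenvector for it. Note that $(\gamma\beta)^2\ge2\lambda^2$. So if $R\in\{R^{t+1},R^{t+2}\}$ has $|\langle R,v\rangle|\ge\gamma\beta$, then

$$\det V_{t+2}\ge(1+R^\top V_t^{-1}R)\det V_t\ge2\det V_t.$$

Claim 1 therefore gives $\Pr(Y_t=1\mid\mathcal F_t)\ge p^2$ in all cases. By Chernoff's bound, $\sum_tY_t\ge p^2\lfloor T/2\rfloor/2$, except with probability at most $\exp(-p^2\lfloor T/2\rfloor/8)\le\delta/H$.

On the event in Claim 2, every $Y_t=1$ is a doubling of the determinant, and $\|R^t\|\le2K$ for all $t$. On that event,

$$\sum_tY_t\le\log_2\frac{\det V_T}{\det V_0}\le m\log_2\big(1+4K^2T/\lambda^2\big).$$

For a large enough $C$, this is smaller than $p^2\lfloor T/2\rfloor/2$. This proves Claim 2.

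**Proof of the theorem.** By a union bound, we may assume that all times are good and $\sigma_{\min}(M_i)\ge\lambda$ for all $i$. Replacing $\theta_2$ by $\pi^{-1}\theta_2$, we may also assume that $\pi$ is the identity.

Put $v=\theta_2^0-\theta^0$ and $\xi^t=\theta_2^t-\theta^t-v$, so that $\|\xi^t\|_*\le\varepsilon$. We have $A(u^t\odot\theta^{t-1})=A(u_2^t\odot\theta_2^{t-1})=0$, and hence

$$A(u^t\odot v)=-A(u^t\odot\xi^{t-1})-A\big((\xi^t-\xi^{t-1})\odot\theta_2^{t-1}\big).$$

By Cauchy–Schwarz, each entry has absolute value at most $4K\varepsilon$.

Let $\omega_l$ be the largest $\|v_{E_i}\|$ over neurons $i$ in layer $l$. Put $\Lambda=4K\sqrt T/\lambda=12K^2\sqrt T/\gamma^2$. The last hidden layer gives $\omega_{L-1}\le\Lambda\varepsilon$. In a lower layer $l$ we have $\|v_{\mathrm{out}(i)}\|\le\sqrt N\omega_{l+1}$, so

$$\lambda\,\omega_l\le\sqrt T\big(4K\varepsilon+2K\sqrt N\,\omega_{l+1}\big),\qquad\text{that is,}\qquad\omega_l\le\Lambda\big(\varepsilon+\tfrac12\sqrt N\,\omega_{l+1}\big).$$

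Since $\Lambda\ge2$, downward induction gives $\omega_l\le\Lambda(\Lambda\sqrt N)^{L-1-l}\varepsilon$. The sets $E_i$ cover all parameters, so the theorem follows. ∎

**Lemma C.1.** *Let $L=2$ and $d_2=1$. Suppose the next step has step size $\eta$ and uses $b$ fresh examples with $x\sim\mathcal N(0,I)$, whose labels contain independent additive $\mathcal N(0,s^2)$ noise. Suppose neuron $i$ is active with probability at least $\rho$, and its output weight has absolute value at least $a$. Then (6) holds at $i$ with $p=\rho/4$ and $\gamma=\min\{1,\ a\rho\eta s/(8b)\}$.*

*Proof.* For a unit vector $q$, the Gaussian variable $\langle q,(x,1)\rangle$ has standard deviation at least $1/2$, or mean of absolute value at least $\sqrt3/2$. In either case its law on $[-1/4,1/4]$ has density at most $1$. So with probability at least $\rho/2$, the first example activates $i$ and satisfies $|\langle q,(x,1)\rangle|\ge\rho/4$.

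On that event, condition on everything except the noise in the first label. Then $\langle q,u^{t+1}_{\mathrm{in}(i)}\rangle$ is Gaussian with standard deviation at least $a\rho\eta s/(4b)$. Its absolute value exceeds half of this with probability at least $1/2$. ∎

## Appendix D: Proofs for Section 4

**Proof of Theorem 4.1(a).** Let $\theta^0$ be regular on $X$, and write $J=J(X;\theta^0)$. Let $\Phi(\theta,y)$ be the point reached from $\theta$ at time $1$ by gradient flow on $\frac12\|f(X;\cdot)-y\|^2$.

The pair $(\theta^0,f(X;\theta^0))$ is an equilibrium. Near it no gate changes during the flow, and $\Phi$ is smooth. Linearizing the flow there gives

$$\partial_y\Phi=J^\top\int_0^1e^{-sJJ^\top}ds.$$

The integral is positive definite, so $\partial_y\Phi$ has the same range as $J^\top$. By (3), the map

$$(\theta,y)\mapsto\big(\theta,\ \Phi(\theta,y)^2-\theta^2\big)\in\mathbb R^P\times\mathcal C$$

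is a submersion at the equilibrium. It therefore maps every neighborhood of the equilibrium onto a set containing a neighborhood of $(\theta^0,0)$. This proves the first assertion.

A point near $\theta^0$ is determined by its entrywise square, because $\theta^0$ has no zero entry. So whenever $\theta$ is near $\theta^0$, $\tau$ is small and $(\theta+\tau)^2-\theta^2\in\mathcal C$, some labels give $\Phi(\theta,y)=\theta+\tau$.

If $n<\kappa$, Lemma A.1 gives $\ker M(\tau^1,\dots,\tau^n)\ne0$. For every small $v$ in this kernel, $\theta^0+v$ solves (7). Hence each $\tau^k$ is a task vector of $\theta^0+v$. ∎

**Proof of Theorem 4.1(b).** On $\mathbb R^P\times\mathcal C^n$, consider the polynomials $Q_{k,e}=\theta_e^2+c^k_e$. The linear form $c_e^k$ is nonzero because $\mathcal C$ contains a positive vector. Taking this form as a coordinate, $Q_{k,e}$ is monic of degree one in it, and so is irreducible.

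No two of these polynomials are proportional. Hence no nonempty product of distinct ones is a square in the field of rational functions. By Kummer theory, every change of signs of the roots $\sqrt{Q_{k,e}}$ defines an automorphism of the extension they generate. We realize this extension by germs of functions at $(\theta,c)=(\mathbf 1,0)$, using positive roots.

For signs $s=(s_{k,e})$, let $\Delta_s$ be $\det\big(M(\tau)^\top M(\tau)\big)$ evaluated at

$$\tau_e^k=s_{k,e}\sqrt{Q_{k,e}}-\theta_e.$$

Partition the edges into forests $F_1,\dots,F_n$, and choose $s_{k,e}=-1$ exactly when $e\in F_k$. At $(\mathbf 1,0)$ this gives $\tau^k=-2\cdot\mathbf 1_{F_k}$. So this $\Delta_s$ is nonzero by Lemma A.1.

All the $\Delta_s$ are conjugate, so all are nonzero. Their product is even in each root, and is therefore a nonzero polynomial in $(\theta,c)$. For actual task vectors, $\det\big(M(\tau)^\top M(\tau)\big)$ is one of the factors of its value. Outside the zero set of this polynomial, $M(\tau)$ has rank $P$. ∎

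**Proof of Proposition 4.2.** We use the theorem of Fefferman (1994): within an open dense set $G$ of parameters, two tanh networks with the same input-output map differ only by permutations and sign changes of hidden neurons. His networks have a bias and an activation at the output. Appending a fixed generic bias and the injective activation to ours reduces our case to his. In particular, only finitely many points of $G$ realize any one function.

Choose $X$ to maximize $\varrho=\max_\theta\operatorname{rank}J(X;\theta)$. By analyticity, $J(X;\theta)$ has rank $\varrho$ on an open set $U$ of full measure.

Suppose $\varrho<P$. The constant rank theorem gives a nonconstant smooth curve in $U\cap G$ along which $f(X;\cdot)$ is constant. By maximality of $\varrho$, its tangent lies in $\ker J(x;\theta)$ for every $x$. The whole function is then constant along the curve, which is a contradiction. So $\varrho=P$.

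For almost every $\theta'$, all the points $\theta'+D^{t-1}$ lie in $U$. At these points $J(X;\cdot)^\top$ is onto $\mathbb R^P$, so suitable labels on $X$ produce each increment $u^t$. ∎

## Appendix E: Related Work

**Learning transfer and permutation symmetry.** Chijiwa (2024) introduced the transfer of trajectories and Assumption (P). Rinaldi et al. (2025, 2026) transport task vectors between transformers. Sharma et al. (2024) observed that one permutation can linearly connect two entire runs, and Ferbach et al. (2024) bound the widths needed to align weights. These works look for an alignment between known networks. We ask what equality of the increments implies about unknown ones.

**Recovering weights.** The closest problem we know is that of Horwitz et al. (2024), who recover pre-trained weights from several low-rank fine-tunings. They observe the fine-tuned weights and not the differences. We observe only the differences and assume no low rank.

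Model extraction (Milli et al., 2019; Rolnick and Kording, 2020; Carlini et al., 2020) queries the network, and can recover ReLU weights only up to their symmetries. Gradient inversion (Zhu et al., 2019) recovers data from gradients when the weights are known. We are not aware of an earlier recovery theorem, or threshold, for an observer who has only the increments. Our lower bounds resemble data forging (Thudi et al., 2022), where other data reproduce an update from the *same* parameter.

**Conservation laws.** Identity (2) and the resulting conservation law appear in Du et al. (2018), Tanaka et al. (2020) and Kunin et al. (2021). Marcotte et al. (2023) study when there are no other conservation laws, and Nurisso et al. (2026) describe the invariant sets through the incidence structure of the network. In these works the initialization constrains the trajectory. We use the constraint in the other direction.

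**Functional dimension.** Our regularity condition is maximal functional dimension, studied by Grigsby et al. (2023) and Grillo and Montúfar (2026). Lemma B.1 uses the idea, familiar from Rolnick and Kording (2020), of reading a neuron off its kink.

**Rigidity and other tools.** For unconstrained coefficients, $M(u)$ is the transpose of the $k$-frame matrix of rigidity theory. Its relation to unions of forests is due to White and Whiteley (1987) and Whiteley (1988). Their result does not directly apply here, because when $TH>P$ the increments of SGD lie in a proper algebraic subset on which (4) is solvable. Theorems 3.2(b) and 4.1(b) show that the constraints imposed by training do not raise the threshold. The determinant-doubling argument in Appendix C is standard in the analysis of linear bandits (Abbasi-Yadkori et al., 2011).
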